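# Network Flow Assignment as a Fixed Point Problem: A Proof by Comparing Two Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a network of parallel routes whose delays are continuously differentiable and have positive derivative at positive flows. Krylatov showed that the user equilibrium is the fixed point of an explicit mapping, and that the iterates of this mapping converge locally at a geometric rate, and quadratically for twice continuously differentiable delays with derivatives bounded away from zero. We derive all three statements from one chain of inequalities, which compares a route that loses flow with a route that gains flow. The proof needs no multipliers, projections, or identification of the used routes. It also covers delays with zero derivative at zero flow, once the formula for the mapping is completed where it is indeterminate.

Keywords: *user equilibrium, system optimum, fixed point, parallel routes, Newton's method*

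## INTRODUCTION

The two standard models of flow assignment go back to Wardrop [12]. In a *user equilibrium* only the fastest routes carry flow, while in a *system optimum* the total travel time is least. Beckmann, McGuire, and Winsten [1] expressed the first model as a minimization problem. On parallel routes this is a separable resource allocation problem, and for linear delays it has a classical explicit solution, obtained by sorting the routes (see the survey [11]).

For nonlinear delays, Krylatov [6, Theorem 1] proved that the minimization problem is equivalent to an equation $f=\Phi(f)$ with an explicit $\Phi$. His proof applies the Kuhn–Tucker conditions to piecewise linear approximations of the delays and passes to the limit. Two further computations [6, Theorems 2 and 3] give local geometric and quadratic convergence of the iterates of $\Phi$. Both take the number of used routes to be already the equilibrium one. The approach is developed further in [7, 8]; we have not examined the proofs given there.

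A remark in [6] observes that $\Phi(f)$ solves the problem in which the delays are replaced by their tangents at $f$. The iteration is therefore Newton's method in the sense of Josephy [4]. The shortest earlier argument known to us combines the solution for linear delays with the general theory of that method, as presented by Lee, Sun, and Saunders [9, Sections 2 and 3]. There the fixed points are identified through descent directions and convexity, and the rate comes from nonexpansiveness of a proximal mapping in a norm that changes with the iterate. That argument needs a positive definite Hessian. This fails when an unused route has zero derivative at zero flow, as do the usual BPR delays $a+bx^4$, which [6] allows. Weaker second-order conditions are treated by the semistability theory of Bonnans [2], so we claim no novelty for the rates themselves.

In this article we keep the solution for linear delays, which we verify directly, and replace the general theory by the one-line comparison (7). This line gives uniqueness of the equilibrium, the fixed point property, and both rates. Comparing links that gain flow with links that lose flow is a familiar device in selfish routing (see, for example, [5]). Perturbation bounds for strongly monotone delays are due to Dafermos and Nagurney [3], and their inequality is combined with tangent delays in [10] to bound the total cost. Our contribution is the observation that, on parallel routes, comparing just two routes suffices for all three theorems. Only routes that lose flow relative to the equilibrium have to be estimated. These are used at equilibrium, so their derivatives are automatically positive.

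Section 1 contains the whole proof. Sections 2 and 3 transfer the result, by substitution, to the system optimum and to a separable program whose terms have positive second derivative at positive arguments.

## 1. THE USER EQUILIBRIUM ON PARALLEL ROUTES

A flow $F>0$ is to be divided among $n$ parallel routes. As in [6], the delays satisfy
$$t_i\in C^1(\mathbb R_+),\qquad t_i'(x)>0\quad\text{for }x>0,\qquad i=\overline{1,n},$$
where $\mathbb R_+=[0,\infty)$. In particular, they are strictly increasing. The assignment problem is
$$\min_f z(f),\qquad z(f)=\sum_{i=1}^n\int_0^{f_i}t_i(u)\,du,\tag{1}$$
under the constraints
$$\sum_{i=1}^n f_i=F,\qquad f_i\ge0.\tag{2}$$
A vector $x$ satisfying (2) is an *equilibrium for the delays* $c=(c_1,\dots,c_n)$ if
$$c_i(x_i)\le c_j(x_j)\quad\text{for all }i,j\text{ with }x_i>0.\tag{3}$$
We write $\|x\|=\sum_i|x_i|$ and take all neighborhoods within $\mathbb R_+^n$.

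We now recall the mapping of [6]. For $f\in\mathbb R_+^n$, put
$$\varphi_i=t_i(f_i)-t_i'(f_i)f_i,\qquad \psi_i=1/t_i'(f_i),$$
so that the tangent to $t_i$ at $f_i$ is
$$\ell_i(u)=t_i(f_i)+t_i'(f_i)(u-f_i)=\varphi_i+u/\psi_i .$$
Number the routes so that $\varphi_1\le\dots\le\varphi_n$, and let
$$S_k=\sum_{i=1}^k\psi_i(\varphi_k-\varphi_i),\quad k=\overline{1,n},\qquad S_{n+1}=\varphi_{n+1}=\infty.\tag{4}$$
Since $0=S_1\le S_2\le\dots\le S_{n+1}$, exactly one $m$ satisfies
$$S_m\le F<S_{m+1}.\tag{5}$$
Equal $\varphi_k$ give equal $S_k$, so the set of the first $m$ routes does not depend on how ties are ordered. Define
$$\Phi_i(f)=\begin{cases}\psi_i(w-\varphi_i),& i\le m,\\ 0,& i>m,\end{cases}\qquad\quad w=\frac{F+\sum_{s=1}^m\varphi_s\psi_s}{\sum_{s=1}^m\psi_s}.\tag{6}$$

A tangent is horizontal if $f_i=0$ and $t_i'(0)=0$, a case not discussed in [6]. We then read $\psi_i=\infty$ and $\infty\cdot0=0$. Formula (6) keeps its meaning unless $\psi_s=\infty$ for some $s\le m$. In this *exceptional case* we choose one such $s$ by any fixed rule, put $\Phi_s(f)=F-S_m$, and compute the other components from (6) with $w=\varphi_m$.

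**Theorem 1.** *Problem* (1), (2) *is equivalent to the fixed point problem $f=\Phi(f)$: it has exactly one solution $f^*$, and $f^*$ is the only fixed point of $\Phi$ in $\mathbb R_+^n$.*

*Proof.* (I) *The vector $y=\Phi(f)$ is an equilibrium for the tangents $\ell$.* Outside the exceptional case, the increasing function $u\mapsto\sum_{i\le m}\psi_i(u-\varphi_i)$ takes the values $S_m$, $F$, $S_{m+1}$ at $\varphi_m$, $w$, $\varphi_{m+1}$. So (5) says that $\varphi_m\le w<\varphi_{m+1}$. Hence $y$ satisfies (2), and
$$\ell_i(y_i)=w\quad\text{for } i\le m,\qquad\quad y_i=0,\ \ \ell_i(y_i)=\varphi_i\ge w\quad\text{for } i>m,$$
which gives (3). In the exceptional case, $S_m<\infty$ forces every horizontal $\ell_i$ with $i\le m$ to be the constant $\varphi_m=w$ and to contribute $0$ to $S_m$, so the same relations hold.

(II) *Comparison of two routes.* Let $x$ be an equilibrium for $t$, let $y$ be an equilibrium for some nondecreasing delays $c$, and put $r=\max_j|c_j(x_j)-t_j(x_j)|$. Suppose that $y_i<x_i$. The totals are equal, so $y_j>x_j$ for some $j$. Then $y_j>0$ and $x_i>0$, and
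$$c_i(y_i)\ \ge\ c_j(y_j)\ \ge\ c_j(x_j)\ \ge\ t_j(x_j)-r\ \ge\ t_i(x_i)-r\ \ge\ c_i(x_i)-2r.\tag{7}$$
The first and fourth inequalities are (3), the second is monotonicity, and the other two follow from the definition of $r$.

For $c=t$ we have $r=0$, and (7) contradicts the strict increase of $t_i$. Thus no $y_i$ is less than $x_i$, and $y=x$. So $t$ has at most one equilibrium.

(III) *Conclusion.* By compactness, problem (1), (2) has a solution $f^*$. If $f_i^*>0$, moving flow from route $i$ to route $j$ changes $z$ at the initial rate $t_j(f_j^*)-t_i(f_i^*)$, which must be nonnegative. So every solution is an equilibrium for $t$. By (II), $f^*$ is the only solution and the only equilibrium.

If $f=\Phi(f)$, then $f$ is an equilibrium for $\ell$ by (I). Since $\ell_i(f_i)=t_i(f_i)$, it is an equilibrium for $t$, and so $f=f^*$.

For the converse, let $U=\{i: f_i^*>0\}$ and take any $f\in\mathbb R_+^n$ with $f_i>0$ for $i\in U$. Apply (7) to $x=f^*$, $y=\Phi(f)$, and $c=\ell$. If $y_i<f_i^*$, then $i\in U$ and $f_i^*-y_i\le2r\psi_i$. As the totals are equal, these losses add up to half of $\|y-f^*\|$. Therefore
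$$\|\Phi(f)-f^*\|\le4\,r(f)\sum_{i\in U}\frac1{t_i'(f_i)},\qquad r(f)=\max_j\big|t_j(f_j^*)-t_j(f_j)-t_j'(f_j)(f_j^*-f_j)\big|.\tag{8}$$
Taking $f=f^*$ gives $\Phi(f^*)=f^*$. □

Inequality (8) also settles the local behavior of the iterative process
$$f^{k+1}=\Phi(f^k).\tag{9}$$
For $i\in U$ we have $t_i'(f_i^*)>0$, so we may fix $\alpha_i>0$ with $t_i'\ge\alpha_i$ near $f_i^*$. Put $K=\sum_{i\in U}1/\alpha_i$. For $f$ near $f^*$, (8) yields
$$\|\Phi(f)-f^*\|\le4K\,r(f).\tag{10}$$

**Theorem 2.** *For every $q\in(0,1)$ there is $\delta>0$ such that process* (9), *started at any $f^0\in\mathbb R^n_+$ with $\|f^0-f^*\|<\delta$, stays in this neighborhood and satisfies $\|f^k-f^*\|\le q^k\|f^0-f^*\|$.*

*Proof.* By the mean value theorem,
$$r(f)=\max_j|t_j'(\theta_j)-t_j'(f_j)|\,|f_j-f_j^*|$$
with $\theta_j$ between $f_j$ and $f_j^*$. The derivatives are continuous, so $r(f)=o(\|f-f^*\|)$. By (10), $\|\Phi(f)-f^*\|\le q\|f-f^*\|$ in some $\delta$-neighborhood of $f^*$, and the claim follows by induction. □

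**Theorem 3.** *Suppose in addition that, near $f_i^*$, each $t_i$ is of class $C^2$ with $|t_i''|\le\beta$. Then $\delta$ in Theorem 2 can be chosen so that*
$$\|f^{k+1}-f^*\|\le2K\beta\,\|f^k-f^*\|^2\quad\text{for all }k\ge0.$$

*Proof.* Taylor's formula gives $r(f)\le\frac12\beta\|f-f^*\|^2$ near $f^*$. Insert this into (10). □

Theorems 1–3 contain the theorems with the same numbers in [6]. The lower bound on $t_i'$ assumed in [6, Theorem 3] is not needed on unused routes.

**Remark.** The definition of equilibrium in [6] asks that unused routes be strictly slower than the common delay $t^*$ of the used ones. We have not assumed this. When it holds, the exceptional case does not occur near $f^*$, so that (9) is given there by the original formula (6). Indeed, at $f^*$ we then have $\varphi_i<t^*<\varphi_j$ for $i\in U$ and $j\notin U$, whence
$$S_{|U|}<\sum_{i\in U}\psi_i(t^*-\varphi_i)=F<S_{|U|+1}.$$
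The separation of the $\varphi_i$ and the inequalities $S_{|U|}<F<S_{|U|+1}$ persist near $f^*$. So the first $m$ routes are those of $U$, and their $\psi_i$ are finite. Without strictness, some completion of (6) is necessary. For $t_1(x)=x$, $t_2(x)=1+x^2$, and $F=1$, we have $m=2$ and $\psi_2=\infty$ at the solution $(1,0)$.

## 2. THE SYSTEM OPTIMUM ON PARALLEL ROUTES

A system optimum minimizes $\sum_i f_it_i(f_i)$ under the constraints (2). Assume that $t_i\in C^2(\mathbb R_+)$ and that the marginal delays $g_i(x)=t_i(x)+xt_i'(x)$ satisfy
$$g_i'(x)=2t_i'(x)+xt_i''(x)>0\quad\text{for }x>0.\tag{11}$$
This holds, for example, if the delays of Section 1 are convex. Let $\Psi$ be the mapping $\Phi$ built from $g$ in place of $t$, that is, with
$$\varphi_i=t_i(f_i)-f_it_i'(f_i)-f_i^2t_i''(f_i),\qquad \psi_i=\big(2t_i'(f_i)+f_it_i''(f_i)\big)^{-1}.$$

**Theorem 4.** *Under condition* (11), *the system optimum is unique and is the only fixed point of $\Psi$. The iterates of $\Psi$ started near it converge to it geometrically, and quadratically if the $t_i$ are of class $C^3$ near it.*

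*Proof.* Since $xt_i(x)=\int_0^xg_i(u)\,du$, Theorems 1–3 apply to $g$. □

Condition (11) is not stated in [6, Theorem 4], but it cannot simply be omitted. For $t_1(x)=t_2(x)=1-e^{-x}$ and $F=6$, the formula for $\Psi$ fixes $(3,3)$. This point is a strict local maximum of the total travel time, because $g_i'(3)=-e^{-3}$.

## 3. A SEPARABLE PROBLEM OF NONLINEAR PROGRAMMING

Let $A>0$, $a_i>0$, and $z_i\in C^2(\mathbb R_+)$ with $z_i''(x)>0$ for $x>0$. Consider the problem
$$\min_x\sum_{i=1}^nz_i(x_i),\qquad \sum_{i=1}^na_ix_i=A,\qquad x_i\ge0.\tag{12}$$
Build $\Phi$ from $F=A$ and $t_i(u)=z_i'(u/a_i)/a_i$, and put
$$\Upsilon_i(x)=\Phi_i(a_1x_1,\dots,a_nx_n)/a_i.$$

**Theorem 5.** *Under these assumptions, problem* (12) *has a unique solution, which is the only fixed point of $\Upsilon$. The iterates of $\Upsilon$ started near it converge to it geometrically, and quadratically if the $z_i$ are of class $C^3$ near it.*

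*Proof.* With $f_i=a_ix_i$ we have $\int_0^{f_i}t_i(u)\,du=z_i(x_i)-z_i(0)$. Thus (12) becomes (1), (2), and Theorems 1–3 apply. □

Explicitly, let $\mu_i=(z_i'(x_i)-x_iz_i''(x_i))/a_i$ and $\varrho_i=a_i/z_i''(x_i)$. Then $\varphi_i=\mu_i$ and $\psi_i=a_i\varrho_i$, and outside the exceptional case
$$\Upsilon_i(x)=\varrho_i\left(\frac{A+\sum_{s=1}^ma_s\varrho_s\mu_s}{\sum_{s=1}^ma_s\varrho_s}-\mu_i\right),\qquad i\le m.$$
The weights $a_s$ are missing from the sums in [6, (53) and (54)]. They are needed, since without them one obtains $\sum_i\Upsilon_i=A$ instead of $\sum_ia_i\Upsilon_i=A$.

## CONCLUSION

For the delays of Section 1, comparing two routes bounds the distance from $\Phi(f)$ to the equilibrium, for $f$ near it, by a multiple of the error of the tangent approximation. This error vanishes at the equilibrium, is of smaller than first order for $C^1$ delays, and is of second order for $C^2$ delays. These three facts give, respectively, the fixed point property, local geometric convergence, and local quadratic convergence.
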